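# On the Limit Sets of Average-Reward Q-Learning with Options in Weakly Communicating Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit points of inter-option Q-learning, a stochastic relative value iteration algorithm for average-reward problems with temporally extended actions. Wan, Yu, and Sutton (2024) proved that in weakly communicating problems its iterates approach a compact connected set of solutions of the optimality equation. We show that this conclusion cannot be strengthened under their assumptions. First, we construct one nonincreasing step-size sequence for estimating option durations under which, almost surely, *every* normalized solution is a limit point. The same sequence works for all admissible update schedules and all problems with random durations and a nonzero optimal reward rate. Second, we determine exactly which lower bounds on these step sizes exclude this behavior. If values are learned with step sizes $1/n$, the lower bound $c/(n\log n)$ guarantees convergence to a point if and only if $c>1$. Third, in every dimension we give a problem in which *every* nonempty compact connected set of normalized solutions is the almost-sure limit set under some admissible schedule.

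## 1. Introduction

The subject of this paper is average-reward reinforcement learning with options, which are courses of action that last a random number of time steps. An agent choosing among options faces a semi-Markov decision process (SMDP). Inter-option Q-learning (Wan, Naik, and Sutton, 2021) solves the optimality equation of this SMDP from data. It extends the relative value iteration (RVI) Q-learning algorithm of Abounadi, Bertsekas, and Borkar (2001). Option values are learned with step sizes $\alpha_n$, and expected option durations with step sizes $\beta_n$.

Wan, Yu, and Sutton (2024), abbreviated WYS below, analyzed this algorithm in weakly communicating SMDPs. In such problems the normalized solutions of the optimality equation form a set $\mathcal Q_\infty$ that can have any dimension. WYS proved that the iterates converge almost surely to a compact connected subset of $\mathcal Q_\infty$. Their theorem does not say whether this subset can contain more than one point.

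Other work has given sufficient conditions for a single limit. Bravo and Cominetti (2024) treat synchronous iterations of nonexpansive maps. The closest results are those of Yu, Wan, and Sutton (2024, 2025), who prove convergence to a point in weakly communicating SMDPs by a shadowing argument. They take $\alpha_n=1/(An)$ or $1/(An\log n)$ with $A$ sufficiently large, and in the first case they require the update frequencies to converge at a polynomial rate. Their conditions exclude $\beta_n/\alpha_n\to0$. Recent finite-time analyses bound the residual of synchronous RVI Q-learning (Kar et al., 2026) or treat options in unichain problems (Saha et al., 2026).

In the opposite direction, Benaïm (1996) showed that connected internally chain recurrent sets of an ordinary differential equation (ODE) are limit sets of suitably perturbed recursions. There the perturbations may be chosen freely, whereas in Q-learning they are determined by sampling. To our knowledge, no example of nonconvergence under the assumptions of WYS has been given.

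Our first result shows that nonconvergence is possible in every nondegenerate problem with more than one normalized solution. For each admissible $\{\alpha_n\}$ there is a nonincreasing admissible $\{\beta_n\}$, independent of the problem, for which the limit set is all of $\mathcal Q_\infty$ (Theorem 3.1). A matching convergence theorem (Theorem 3.2) identifies $\alpha_n/\sum_{k\le n}\alpha_k$ as the critical lower bound for $\beta_n$, with sharp constant $1$ (Corollary 3.1). That theorem needs no condition on $\{\alpha_n\}$ or on asynchrony beyond those of WYS, and it allows $\beta_n/\alpha_n\to0$. Finally, we show that compactness and connectedness are the only general restrictions on the limit set (Theorem 3.3).

The two constructions use different mechanisms. In the first, a small sampling error in the duration estimates persists long enough to carry the iterates across $\mathcal Q_\infty$. In the second, the schedule exploits the fact that updates of different components do not commute.

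Several of our tools come from earlier work. We compare two ODEs as Abounadi et al. (2001) do. We obtain contraction toward the solution set from an error bound, as Kar et al. (2026) do for synchronous iterations. Our description of paths in the solution set is a form of the structure theory of Schweitzer and Federgruen (1978) and Akian and Gaubert (2003).

Section 2 gives the background and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 discusses what remains open.

## 2. Background

Throughout, $\|\cdot\|$ is the max-norm and $\mathbf 1$ is the vector of ones. Products and inequalities between vectors are componentwise.

### 2.1 Weakly Communicating SMDPs and Their Optimality Equation

We use the setting of WYS (Section 4.2). The state set $\mathcal S$ and the option set $\mathcal O$ are finite, and $\mathcal I=\mathcal S\times\mathcal O$. Executing a pair $i\in\mathcal I$ produces a next state, a cumulative reward, and a duration of at least $1$. Rewards and durations have finite variances. Their means are denoted by $r_i$ and $l_i$, and the law of the next state by $p_i$.

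The SMDP is assumed *weakly communicating*: it has one closed communicating class, and all other states are transient under every policy. The optimal reward rate $r_*$ is then independent of the initial state. It is the largest reward rate of any recurrent class of a deterministic stationary policy. Define
$$
H(q)(i)=\frac1{l_i}\Big(r_i+\sum_{s'}p_i(s')\max_{o}q(s',o)-q(i)\Big)-r_*,\qquad q\in\mathbb R^{\mathcal I}.
$$
The optimality equation is $H(q)=0$. Its solution set $\mathcal Q$ is nonempty (Schweitzer and Federgruen, 1978).

We call $(s,o)$ *critical* if some deterministic stationary policy chooses $o$ at $s$ and has a recurrent class with reward rate $r_*$ that contains $s$. The set of critical pairs is denoted by $\mathcal C$.

### 2.2 The Inter-Option Algorithm

We number iterations from $1$. At iteration $n$, a nonempty set $Y_n\subset\mathcal I$ is selected. Let $\nu_n(i)=\#\{k\le n:i\in Y_k\}$. For each $i\in Y_n$, a sample $(S,R,\tau)$ of the next state, reward, and duration is used in the updates
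$$
\begin{aligned}
Q_{n+1}(i)&=Q_n(i)+\alpha_{\nu_n(i)}\Big(\frac{R+\max_oQ_n(S,o)-Q_n(i)}{L_n(i)}-f(Q_n)\Big),\\
L_{n+1}(i)&=L_n(i)+\beta_{\nu_n(i)}\big(\tau-L_n(i)\big).
\end{aligned}\tag{2.1}
$$
The other components are unchanged. The initial vectors $Q_1$ and $L_1>0$ are arbitrary.

Each pair $i$ has its own i.i.d. sequence of samples, and these sequences are independent. The $m$th update of $i$ uses its $m$th sample, whose duration we write as $\tau_m(i)$. The set $Y_n$ may depend on the samples used so far and on independent auxiliary randomness. This model includes synchronous updates and learning along a single trajectory.

The following are the conditions of WYS (Assumptions 3.1–3.3 and 4.3). Choices that satisfy them are called *admissible*.

**Assumption 2.1 (reference function).** The function $f$ is Lipschitz with constant $L_f$. For some $u>0$, $f(x+c\mathbf 1)=f(x)+cu$ for all $x$ and $c$. Also, $f-f(0)$ is positively homogeneous.

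**Assumption 2.2 (value step sizes).** The sequence $\{\alpha_n\}$ is positive and eventually nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Put $A_n=\sum_{k\le n}\alpha_k$. For each $x\in(0,1)$, we have $\limsup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$ and $A_{\lfloor xn\rfloor}/A_n\to1$.

**Assumption 2.3 (asynchrony).** For some constant $\Delta>0$, $\liminf_n\nu_n(i)/n\ge\Delta$ a.s. for all $i$. For each $x>0$, with $N(n,x)=\min\{m>n:\sum_{k=n}^m\alpha_k\ge x\}$, the ratios
$$
\sum_{k=\nu_n(i)}^{\nu_{N(n,x)}(i)}\alpha_k\ \Big/\sum_{k=\nu_n(i')}^{\nu_{N(n,x)}(i')}\alpha_k\tag{2.2}
$$
converge a.s. for all $i,i'$.

**Assumption 2.4 (duration step sizes).** We have $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, and $\sum\beta_n^2<\infty$.

Under Assumptions 2.2 and 2.3, the limits of (2.2) necessarily equal $1$ (Borkar, 1998; see WYS, Section 3.1).

Let $\mathcal Q_\infty=\{q\in\mathcal Q:f(q)=r_*\}$. Let $\Omega$ be the *limit set* of $\{Q_n\}$, that is, the random set of its subsequential limits.

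**Theorem 2.1 (WYS, Theorems 4.1 and 4.2 and Section 6.3.2).** *Under Assumptions 2.1–2.4, $\mathcal Q_\infty$ is nonempty, compact, and connected. Almost surely, $L_n\to l$, $f(Q_n)\to r_*$, the sequence $\{Q_n\}$ is bounded, and $\Omega$ is a nonempty compact connected subset of $\mathcal Q_\infty$.*

## 3. Main Results

Call $\{b_n\}$ a *floor* if it is positive and nonincreasing, $b_n\le1/n$, and $nb_n\to0$. Write $B_n=\sum_{k\le n}b_k$.

**Theorem 3.1 (every solution is a limit point).** *Let $\{\alpha_n\}$ be admissible, and let $\{b_n\}$ be a floor with*
$$\sum_n\alpha_ne^{-B_n}=\infty.$$
*There is a nonincreasing admissible sequence $\{\beta_n\}$ with $b_n\le\beta_n\le1/n$, depending only on $\{\alpha_n\}$ and $\{b_n\}$, that has the following property. Consider any weakly communicating problem in which $r_*\ne0$ and the duration of each critical pair has positive variance. Then for every admissible $f$, every admissible schedule, and every initial condition,*
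$$\Omega=\mathcal Q_\infty\quad\text{almost surely.}$$

The floor $b_n=n^{-2}$ satisfies the hypothesis for every admissible $\{\alpha_n\}$. The variance condition holds, for instance, when all termination probabilities of the options lie strictly between $0$ and $1$.

**Example 3.1.** Take the two-state problem of WYS (Section 3.3), in which staying earns $1$ and switching earns $0$. Let one option switch once. Let the other keep staying, and terminate with probability $1/2$ after each step. Here $r_*=1$, and the two staying pairs are the critical ones. With the step sizes of Theorem 3.1, the limit points of $Q_n(1,\text{stay})-Q_n(2,\text{stay})$ fill the interval $[-1,1]$, even under synchronous updates.

The next theorem shows that the series condition is exact.

**Theorem 3.2 (convergence to a point).** *Under Assumptions 2.1–2.4, $Q_n$ converges almost surely to a single, possibly random, point of $\mathcal Q_\infty$ in each of the following cases:*

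*(i) $\{\beta_n\}$ is nonincreasing, and $\beta_n\ge b_n$ for all large $n$, where $\{b_n\}$ is a floor with $\sum_n\alpha_ne^{-B_n}<\infty$;*

*(ii) $r_*=0$;*

*(iii) all durations are deterministic and $L_1=l$.*

Cases (ii) and (iii) show that neither hypothesis on the problem can simply be dropped from Theorem 3.1. Case (iii) includes ordinary RVI Q-learning.

**Corollary 3.1 (critical scale).** *Let $\beta_n^*=\alpha_n/A_n$. If $\{\beta_n\}$ is admissible and nonincreasing, and $\liminf\beta_n/\beta_n^*>1$, then $Q_n$ converges a.s. to a point. On the other hand, the sequence in Theorem 3.1 can be chosen with $\beta_n\ge\beta_n^*$ for all large $n$.*

**Proof.** The sequence $\beta_n^*$ is eventually nonincreasing. Also $n\beta_n^*\to0$, since $n\alpha_n/2\le A_n-A_{\lfloor n/2\rfloor}=o(A_n)$ for large $n$. Hence, for $c>0$, the sequence $b_n=c\beta_n^*$ becomes a floor after finitely many terms are changed. Since $\sum\alpha_n^2<\infty$, we have $B_n=c\log A_n+O(1)$. By the Abel–Dini theorem, $\sum\alpha_nA_n^{-c}$ converges exactly when $c>1$. Apply Theorems 3.1 and 3.2. ∎

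For $\alpha_n=1/n$, the same calculation applies to $b_n=c/(n\log n)$ and gives the threshold stated in the abstract.

Our last theorem is a converse to Theorem 2.1.

**Theorem 3.3 (every continuum is a limit set).** *Let $d\ge1$ and $\alpha_n=1/n$. There exist a communicating problem with $d+1$ states, admissible $f$ and $\{\beta_n\}$, and an initial condition, such that:*

*(i) $\mathcal Q_\infty$ is a $d$-dimensional polytope;*

*(ii) for every nonempty compact connected $K\subset\mathcal Q_\infty$, there is an admissible schedule, with $\nu_n(i)/n\to1$ for all $i$, under which $\Omega=K$ almost surely.*

In particular, the limit set can be a circle, a sphere, or a Sierpiński carpet.

## 4. Tracking the ODE with Small Relative Error (Proof of Theorem 3.2)

The usual ODE method makes an error of $o(1)$ per unit of time. We need to follow the iterates over unbounded times, and therefore need an error that is small relative to their speed.

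Below, $C$ denotes finite constants that may change from line to line. They may depend on the problem and the sample path, but not on time indices or on the parameters $w$ and $\varepsilon$ introduced later.

### 4.1 The Associated ODEs

Put $h(q)=H(q)-(f(q)-r_*)\mathbf 1$, and let $\rho(q)$ be the distance from $q$ to $\mathcal Q_\infty$. The maps $H$ and $h$ are Lipschitz and vanish on $\mathcal Q_\infty$. The components of $H$ are convex and piecewise affine. Since $l_i\ge1$, the map $G(q)=q+H(q)$ is monotone and commutes with adding constants. It is therefore nonexpansive.

For a piecewise constant input $w(t)$, consider
$$\dot y=H(y)+w(t).\tag{4.1}$$
We use two standard facts.

**(F1)** If $y^+$ is absolutely continuous, $\dot y^+\ge H(y^+)+w$ a.e., and $y^+(0)\ge y(0)$, then $y^+\ge y$ at all later times. The same holds with all inequalities reversed. Consequently, the evolution of (4.1) is monotone. It is also nonexpansive, both in $\|\cdot\|$ and in the seminorm $|x|_*=\min_c\|x-c\mathbf 1\|$.

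To verify the comparison, put $m(t)=\max_i(y_i-y_i^+)_+$. The properties of $G$ give $\frac d{dt}\big(e^t(y_i-y_i^+)\big)\le e^tm(t)$, so Gronwall's inequality gives $m=0$.

**(F2)** Let $\dot x=h(x)+w(t)$ and $x(0)=y(0)$. Then $x=y+z\mathbf 1$, where $\dot z=r_*-f(x)$ and $z(0)=0$. Indeed, $x-z\mathbf 1$ solves (4.1).

**Lemma 4.1.** *There is $T\ge2$ such that every solution of $\dot x=h(x)$ with $\rho(x(0))\le1$ satisfies $\rho(x(t))\le\rho(x(0))/4$ for all $t\ge T-1$.*

**Proof.** Let $\rho_0=\rho(x(0))$, attained at $q\in\mathcal Q_\infty$. Let $y$ solve $\dot y=H(y)$ with $y(0)=x(0)$.

Cominetti, Soto, and Vaisman (2014) proved the following. If $G$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and $y_{k+1}=(1-\lambda)y_k+\lambda G(y_k)$ with $0<\lambda<1$, then
$$\|G(y_n)-y_n\|\le D/\sqrt{\pi n\lambda(1-\lambda)}.$$
Apply this to the ball of radius $\rho_0$ about $q$, with $\lambda=t/n$. As $n\to\infty$, Euler's method converges, and we obtain
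$$\|H(y(t))\|\le2\rho_0/\sqrt{\pi t}.\tag{4.2}$$

On the compact set $\{\rho\le1\}$, which contains the trajectory $y$, we have $\operatorname{dist}(\cdot,\mathcal Q)\le C\|H(\cdot)\|$. To see this, cover $\mathbb R^{\mathcal I}$ by finitely many closed polyhedra on which $H$ is affine. On a polyhedron that meets $\mathcal Q$, the inequality follows from Hoffman's (1952) bound: the distance to the solutions of a feasible linear system is at most a constant times the violation of the system. On any other polyhedron, $\|H\|$ is bounded away from zero within $\{\rho\le1\}$.

Put $\varphi(t)=f(x(t))-r_*$. By (F2), $x(t)$ and $y(t)$ have the same distance to $\mathcal Q$. Take a point of $\mathcal Q$ nearest to $x(t)$ and shift it along $\mathbf 1$ into $\mathcal Q_\infty$. This gives
$$\rho(x(t))\le C\|H(y(t))\|+|\varphi(t)|/u.$$
By (F2) again, $\dot\varphi=-u\varphi+\frac d{dt}f(y(t))$ a.e. Hence (4.2) yields
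$$|\varphi(t)|\le L_f\rho_0\Big(e^{-ut}+\int_0^te^{-u(t-s)}\frac{2\,ds}{\sqrt{\pi s}}\Big).$$
Thus $\rho(x(t))$ is at most $\rho_0$ times a fixed function of $t$ that tends to zero. ∎

### 4.2 Clocks and Noise

Define
$$a_n(i)=\alpha_{\nu_n(i)}\mathbb 1\{i\in Y_n\},\qquad\bar a_n=\frac1{|\mathcal I|}\sum_ia_n(i),\qquad t_n=\sum_{k<n}\bar a_k,\qquad e_n(i)=\frac{l_i}{L_n(i)}-1.$$
Then $e_n\to0$ a.s., and (2.1) becomes
$$Q_{n+1}=Q_n+a_n\big(h(Q_n)+e_nH(Q_n)+r_*e_n+M_{n+1}\big).\tag{4.3}$$
Here $M_{n+1}$ has conditional mean zero given the past and $Y_n$. Its conditional second moment is at most a constant times $1+\|Q_n\|^2$, because $L_n(i)\ge\min\{1,L_1(i)\}$. The term $r_*e_n$ is the only part of the mean increment that does not vanish on $\mathcal Q_\infty$.

**Lemma 4.2.** *Almost surely:*

*(i) $t_n\le A_n=n^{o(1)}$. For large $n$, we have $\nu_{n-1}(i)\ge\Delta n/2$, $\bar a_n\ge\alpha_n/|\mathcal I|$, and $a_n(i)\le C\alpha_n\le n^{-1+o(1)}$.*

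*(ii) As $n\to\infty$, $\sum_{k=n}^{m-1}(a_k(i)-\bar a_k)\to0$ uniformly over $m\ge n$ with $t_m-t_n\le T+1$.*

*(iii) $\sup_{m>n}\big\|\sum_{k=n}^{m-1}a_kM_{k+1}\big\|\le Cn^{-1/4}$.*

**Proof.** (i) The relation $A_{\lfloor n/2\rfloor}/A_n\to1$ gives $A_n=n^{o(1)}$. Eventual monotonicity gives $\alpha_n\le2A_n/n$ for large $n$. The time $t_n$ is the average of the numbers $A_{\nu_{n-1}(i)}$. The other bounds follow from Assumptions 2.2 and 2.3, since $\nu_n(i)\le n$ and $Y_n\ne\varnothing$.

(ii) Fix a rational $x>0$, and divide the iterations after $n$ into pieces by iterating $N(\cdot,x)$. By (i), for large $n$, the sum of $\bar a_k$ over a piece is at least $x/(2|\mathcal I|)$, and each sum of $a_k(i)$ over a piece is at most $Cx$. The latter sums differ from those in (2.2) by $o(1)$. Since the ratios (2.2) tend to $1$, the sums for different $i$ agree up to $o(1)$.

The interval $[n,m)$ consists of at most $2|\mathcal I|(T+1)/x$ complete pieces and one incomplete piece. The quantity in (ii) is therefore at most $o(1)+Cx$ in absolute value, with $C$ independent of $x$. Let $x\downarrow0$.

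(iii) By (i) and the boundedness of $\{Q_n\}$, the conditional variances in the martingale series $\sum_kk^{1/4}a_kM_{k+1}$ have a finite sum. The series thus converges a.s. Summation by parts gives the claim. ∎

### 4.3 The Tracking Estimate

Let $n_k=\min\{n:t_n\ge kT\}$, and call $W_k=\{n:n_k\le n<n_{k+1}\}$ the $k$th *window*. For large $k$, its length $t_{n_{k+1}}-t_{n_k}$ lies in $[T-1,T+1]$. Put $\rho_k=\rho(Q_{n_k})$, so that $\rho_k\to0$ by Theorem 2.1. Since $kT\le t_{n_k}\le n_k^{o(1)}$,
$$\sum_kn_k^{-1/4}<\infty.\tag{4.4}$$

**Lemma 4.3.** *Almost surely, there are numbers $\delta_k\to0$ such that the following holds for all large $k$ and all $w\in\mathbb R^{\mathcal I}$. If $\dot x=h(x)+w$ and $x(t_{n_k})=Q_{n_k}$, then*
$$
\max_{n_k\le m\le n_{k+1}}\|Q_m-x(t_m)\|\le\delta_k(\rho_k+\|w\|)+Cn_k^{-1/4}+C\sum_{n\in W_k}\|a_n(r_*e_n-w)\|.\tag{4.5}
$$

**Proof.** Put $s=\rho_k+\|w\|$. By Gronwall's inequality, $x$ stays within $Cs$ of a point of $\mathcal Q_\infty$ throughout the window. Hence $\|H(x(t))\|\le Cs$ there. Moreover, the function $F(t)=h(x(t))+w$ is bounded by $Cs$ and is $Cs$-Lipschitz.

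Let $E_m=Q_m-x(t_m)$. With all sums taken over $n_k\le n<m$, equation (4.3) gives
$$
\begin{aligned}
E_m={}&\sum a_n\big(h(Q_n)-h(x(t_n))+e_nH(Q_n)\big)+\sum a_n(r_*e_n-w)+\sum a_nM_{n+1}\\
&+\sum(a_n-\bar a_n\mathbf 1)F(t_n)+\Big(\sum\bar a_nF(t_n)-\int_{t_{n_k}}^{t_m}F(t)\,dt\Big).
\end{aligned}
$$
Since $e_n\to0$ and $\|a_n\|\le|\mathcal I|\bar a_n$, the first term has norm at most $C\sum\bar a_n\|E_n\|+o(1)s$. The third is bounded by Lemma 4.2(iii). The fourth is $o(1)s$, by summation by parts and Lemma 4.2(ii), because $F$ has total variation at most $Cs$ on the window. The fifth is $o(1)s$ because $\bar a_n\to0$. None of the $o(1)$ factors depends on $w$. The discrete Gronwall inequality now gives (4.5). ∎

Put
$$\eta_k=n_k^{-1/4}+|r_*|\sum_{n\in W_k}\|a_ne_n\|,$$
and note that $\eta_k\to0$. Lemma 4.3 with $w=0$, together with Lemma 4.1, shows that for large $k$,
$$\rho_{k+1}\le\tfrac12\rho_k+C\eta_k,\qquad\max_{n_k\le m\le n_{k+1}}\|Q_m-Q_{n_k}\|\le C(\rho_k+\eta_k).$$
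Summing these inequalities, we obtain, for large $k$ and all $k'>k$,
$$
\sum_{k\le j<k'}\rho_j+\max_{n_k\le m\le n_{k'}}\|Q_m-Q_{n_k}\|\le C\Big(\rho_k+\sum_{k\le j<k'}\eta_j\Big).\tag{4.6}
$$

It remains to describe the duration errors. Put $\zeta_m=\tau_m-l$, and define
$$\xi_0=L_1-l,\qquad\xi_m=(1-\beta_m)\xi_{m-1}+\beta_m\zeta_m.\tag{4.7}$$
This sequence does not depend on the schedule, and
$$e_n(i)=-\xi_{\nu_{n-1}(i)}(i)/L_n(i).\tag{4.8}$$

**Proof of Theorem 3.2.** By (4.6), $\{Q_n\}$ is a Cauchy sequence whenever $\sum\eta_k<\infty$. In cases (ii) and (iii), $r_*e_n=0$, so this follows from (4.4). In case (i), by (4.8), it suffices to prove that $\sum_m\alpha_m\mathbb E|\xi_{m-1}(i)|<\infty$ for each $i$.

Let $\Pi(k,m)=\prod_{k<k'\le m}(1-\beta_{k'})$. Then $\Pi(k,m)\le Ce^{B_k-B_m}$ and $\sum_{k=1}^m\beta_k\Pi(k,m)\le1$. By (4.7),
$$\mathbb E\,\xi_m(i)^2=\Pi(0,m)^2\xi_0(i)^2+\operatorname{Var}(\tau_1(i))\sum_{k=1}^m\beta_k^2\,\Pi(k,m)^2.$$
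In the last sum, the terms with $2^j\le k<2^{j+1}$ contribute at most
$$\beta_{2^j}\,\Pi(\min\{m,2^{j+1}\},m)^2\le C\beta_{2^j}e^{2B_{2^{j+1}}}e^{-2B_m}.$$
Monotonicity and square summability give $\beta_k=O(k^{-1/2})$, while $kb_k\to0$ gives $e^{B_k}=k^{o(1)}$. These bounds can therefore be summed over $j$, and $\mathbb E\,\xi_m(i)^2\le Ce^{-2B_m}$. The assumed convergence of $\sum\alpha_me^{-B_m}$ completes the proof. ∎

## 5. Visiting Every Solution (Proof of Theorem 3.1)

We first show that a weak input in one fixed direction can carry the ODE from any solution to any other, although $\mathcal Q$ need not be convex. We then choose $\{\beta_n\}$ so that sampling errors supply such inputs infinitely often.

### 5.1 Steering along the Solution Set

Let $\chi\in\mathbb R^{\mathcal I}$ be the indicator vector of the noncritical pairs.

**Lemma 5.1.** *(i) There are $q^\circ\in\mathbb R^{\mathcal I}$ and $\kappa>0$ with $H(q^\circ)=-\kappa\chi$.*

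*(ii) Any $q,q'\in\mathcal Q$ are joined by a $\|q'-q\|$-Lipschitz path $\gamma:[0,1]\to\mathcal Q$ such that $\gamma(s)$ agrees with $(1-s)q+sq'$ on $\mathcal C$.*

**Proof.** (i) Add $\kappa l_i$ to the expected reward of each noncritical pair $i$. Consider the recurrent classes of deterministic stationary policies. Those with reward rate $r_*$ use only critical pairs, so their rates do not change. The finitely many others have rates below $r_*$, and these increase by at most $\kappa$. For small $\kappa$, the optimal rate is thus still $r_*$. Take for $q^\circ$ a solution of the modified optimality equation.

(ii) We first claim that $H(y)\le0$ implies $H(y)=0$ on $\mathcal C$. Take a recurrent class with rate $r_*$ of a deterministic policy $\mu$. Let $\pi$ be the stationary distribution of its embedded chain, viewed as a distribution on the pairs $(s,\mu(s))$. Bounding $\max_oy(s',o)$ from below by $y(s',\mu(s'))$ gives
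$$\sum_i\pi_il_iH(y)(i)\ge\sum_i\pi_i(r_i-r_*l_i)=0.$$
All terms on the left are nonpositive, so they all vanish. This proves the claim.

Now let $y$ solve $\dot y=H(y)$ from $y(0)=(1-s)q+sq'$. By convexity, $H(y(0))\le0$. By (F1), $y(t)\le y(0)$ for all $t$, and monotonicity of the flow then shows that $y$ is nonincreasing. Thus $H(y(t))\le0$ for all $t$, and by the claim the critical coordinates of $y$ are constant.

The trajectory is bounded, by nonexpansiveness, so it converges to an equilibrium $\gamma(s)\in\mathcal Q$. Nonexpansiveness also gives the Lipschitz bound. ∎

**Lemma 5.2.** *Let $q,q'\in\mathcal Q$, and let $v\in\mathbb R^{\mathcal I}$ agree with $q'-q$ on $\mathcal C$. Let $\sigma:[0,t^*]\to(0,\bar\sigma]$ be piecewise constant with integral $1$. Put $c=\|q'-q\|+\|v\|$, and suppose $\theta:=c\bar\sigma/\kappa\le1$. Then the solution of $\dot y=H(y)+\sigma(t)v$ with $y(0)=q$ satisfies*
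$$\|y(t^*)-q'\|\le\theta\big(\|q^\circ-q\|+\|q^\circ-q'\|+c\big).$$

**Proof.** Put $s(t)=\int_0^t\sigma$ and $g(t)=\gamma(s(t))$. Almost everywhere, $\|\dot g\|\le c\sigma$. The vector $\dot g-\sigma v$ vanishes on $\mathcal C$ and has norm at most $c\bar\sigma=\theta\kappa$. Hence
$$-\theta\kappa\chi\le\dot g-\sigma v\le\theta\kappa\chi.$$
Define
$$y^\pm=g\pm\theta(q^\circ-g)\pm\theta\big(\|q^\circ-q\|+c\,s(t)\big)\mathbf 1.$$
Since $H(g)=0$, convexity gives $H(y^+)\le\theta H(q^\circ)=-\theta\kappa\chi$. Up to a multiple of $\mathbf 1$, we have $g=(y^-+\theta q^\circ)/(1+\theta)$, so convexity also gives $H(y^-)\ge\theta\kappa\chi$. Therefore
$$\dot y^+\ge\dot g\ge H(y^+)+\sigma v,\qquad\dot y^-\le\dot g\le H(y^-)+\sigma v.$$
Since $y^-(0)\le q\le y^+(0)$, (F1) yields $y^-\le y\le y^+$. Evaluate at $t^*$, where $g(t^*)=q'$. ∎

### 5.2 The Step Sizes

Write $P(k,n)=\prod_{k<k'\le n}(1-b_{k'})$. We define integers $m_j<N_j<N_j'<m_{j+1}$ recursively, starting with $m_1=2$. Given $m_j$, put
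$$N_j=m_j^5,\qquad\sigma_n^{(j)}=N_j^{-1/2}P(N_j,n)\quad(n\ge N_j).$$
Since $\sum b_n^2<\infty$, for fixed $j$ the sequence $\sigma_n^{(j)}$ is bounded below by a positive multiple of $e^{-B_n}$. By the hypothesis of Theorem 3.1, we can choose $N_j'>N_j^2$ with
$$\sum_{n=N_j^2}^{N_j'}\alpha_n\sigma_n^{(j)}\ge j.\tag{5.1}$$
Then choose $m_{j+1}>1/b_{N_j'}$. Set $\beta_n=1/n$ for $n\le m_1$, and
$$
\beta_n=\begin{cases}1/n,&m_j<n\le N_j,\\ b_n,&N_j<n\le N_j',\\ \min\{b_{N_j'},1/n\},&N_j'<n\le m_{j+1}.\end{cases}
$$
This sequence is nonincreasing and satisfies $b_n\le\beta_n\le1/n$. The first ranges alone make its sum diverge, so it is admissible.

The first range produces a fresh, nearly Gaussian error, and the second range preserves its direction. To make this precise, define
$$
Z_j=N_j^{-1/2}\sum_{m_j^3<k\le N_j}\zeta_k,\qquad
U_j=N_j^{1/2}\max_{N_j<m\le N_j'}\Big\|\sum_{N_j<k\le m}\frac{b_k\zeta_k}{P(N_j,k)}\Big\|.
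$$
Let $\omega_j=\sup_{k>N_j}kb_k$, so that $\omega_j\to0$. The inequality $1-b\ge e^{-2b}$ for $b\in[0,1/2]$ gives
$$P(k,n)\ge(k/n)^{2\omega_j}\qquad(N_j\le k\le n).\tag{5.2}$$

**Lemma 5.3.** *We have $U_j\to0$ in probability. Almost surely, as $j\to\infty$,*
$$
\max_{m_j^2\le m\le N_j}\|\xi_m\|\le Cm_j^{-2/3},\qquad
\max_{N_j\le m\le N_j'}\big\|\xi_m/\sigma_m^{(j)}-Z_j\big\|\le U_j+o(1).
$$

**Proof.** Once $\omega_j\le1/8$, Doob's inequality and (5.2) give
$$\mathbb EU_j^2\le CN_j\sum_{k>N_j}\frac{\omega_j^2}{k^2}\Big(\frac k{N_j}\Big)^{1/2}\le C\omega_j^2\to0.$$

For $m_j\le m\le N_j$, recursion (4.7) gives
$$m\xi_m=m_j\xi_{m_j}+\sum_{m_j<k\le m}\zeta_k.$$
Almost surely, $\xi_m\to0$, and $\sum_{k\le m}\zeta_k=O(m^{2/3})$ by the law of the iterated logarithm. This proves the first bound. It also shows that $N_j^{1/2}\xi_{N_j}=Z_j+O(m_j^{-1/2})$.

For $N_j\le m\le N_j'$, recursion (4.7) gives
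$$\frac{\xi_m}{P(N_j,m)}=\xi_{N_j}+\sum_{N_j<k\le m}\frac{b_k\zeta_k}{P(N_j,k)}.$$
Multiplying by $N_j^{1/2}$ proves the second bound. ∎

### 5.3 Reaching a Given Solution

**Proof of Theorem 3.1.** Fix $q'\in\mathcal Q_\infty$ and $\varepsilon\in(0,1)$. We show that almost surely
$$\liminf_n\|Q_n-q'\|\le C\varepsilon,\tag{5.3}$$
with $C$ independent of $\varepsilon$. Applying this to a countable dense set of points $q'$ and a sequence $\varepsilon\downarrow0$ proves the theorem, since $\Omega$ is a closed subset of $\mathcal Q_\infty$.

*Step 1: a suitable error occurs infinitely often.* Put $V_j(i)=-r_*Z_j(i)/l_i$. Let $\mathcal E_j$ be the event that $U_j\le\varepsilon$ and
$$
\big|V_j(i)-\big(q'(i)-Q_{m_j^3}(i)\big)\big|\le\varepsilon\quad(i\in\mathcal C),\qquad|V_j(i)|\le1\quad(i\notin\mathcal C).
$$
Let $\mathcal G_j$ be the $\sigma$-field generated by the auxiliary randomness and the first $m_j^3$ samples of every pair. The iterate $Q_{m_j^3}$ is $\mathcal G_j$-measurable. The pair $(Z_j,U_j)$ is independent of $\mathcal G_j$ and is $\mathcal G_{j+1}$-measurable.

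The coordinates of $V_j$ are independent and converge in law to centered Gaussian variables. By the hypotheses on the problem, those indexed by $\mathcal C$ have positive limiting variances, so their distribution functions converge uniformly. Since $\{Q_n\}$ is a.s. bounded and $U_j\to0$ in probability, we get $\liminf_j\mathbb P(\mathcal E_j\mid\mathcal G_j)>0$ a.s. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\mathcal E_j$ occur a.s.

The remaining steps are pathwise. Let $j\to\infty$ along indices for which $\mathcal E_j$ occurs, and omit $j$ from $m_j$, $N_j$, $N_j'$, and $\sigma_n^{(j)}$. Along these indices, $V_j$ and $Z_j$ are bounded by $C$.

*Step 2: the iterates barely move while the error is formed.* Let $k_0$ and $k_1$ be the first indices with $n_{k_0}\ge m^3$ and $n_{k_1}\ge N^2$. By (5.1) and Lemma 4.2(i),
$$\sum_{n=N^2}^{N'}\bar a_n\sigma_n\ge j/|\mathcal I|.\tag{5.4}$$
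In particular, $n_{k_1}\le N'$ for large $j$.

For $m^3\le n\le N'$, all counts $\nu_{n-1}(i)$ lie in $[m^2,N']$. Lemma 5.3 and (4.8) therefore give $\|e_n\|\le Cm^{-2/3}$. On the other hand, $t_{n_{k_1}}\le t_{N^2}+T+1\le m^{o(1)}$. Together with (4.4), this shows that $\sum_{k_0\le k<k_1}\eta_k\to0$. Apply (4.6) to these windows and to the single window preceding them. We obtain
$$\|Q_{n_{k_1}}-Q_{m^3}\|\to0.$$

Let $q$ be a point of $\mathcal Q_\infty$ nearest to $Q_{n_{k_1}}$. Define $v$ to equal $q'-q$ on $\mathcal C$ and $V_j$ elsewhere. Then $\|v\|\le C$ and $\|v-V_j\|\le\varepsilon+o(1)$.

*Step 3: the error acts as an input in the direction $v$.* Let $N^2\le n\le N'$ and $\nu=\nu_{n-1}(i)$. Then $N\le\Delta n/2\le\nu\le n$, so (5.2) gives $\sigma_\nu/\sigma_n=1+o(1)$ uniformly. By Lemma 5.3, (4.8), and $L_n\to l$, for large $j$ we have
$$\|r_*e_n-\sigma_nv\|\le C\varepsilon\sigma_n\qquad(N^2\le n\le N').\tag{5.5}$$

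For $k\ge k_1$, set $\hat\sigma(t)=\sigma_{n_k}$ on $[t_{n_k},t_{n_{k+1}})$. Define $t^*$ by $\int_{t_{n_{k_1}}}^{t^*}\hat\sigma=1$, and let $k_2$ be the first index with $t_{n_{k_2}}\ge t^*$. Since $\sigma_n$ is nonincreasing and at most $N^{-1/2}$,
$$\sum_{N^2\le n<n_{k_2}}\bar a_n\sigma_n\le1+2(T+1)N^{-1/2}\le2.\tag{5.6}$$
Comparison with (5.4) shows that $n_{k_2}\le N'$ for large $j$. Thus (5.5) applies throughout the windows $k_1\le k<k_2$.

Summing over these windows, we have $\sum\sigma_{n_k}\le C$, because each window has length at least $1$. By (5.5) and (5.6), $\sum\eta_k\le C$. By (4.6), it follows that $\sum\rho_k\le C$. Finally, telescoping gives
$$\sum_k\sum_{n\in W_k}\bar a_n(\sigma_{n_k}-\sigma_n)\le(T+1)N^{-1/2}.$$
Apply Lemma 4.3 on each of these windows with $w=\sigma_{n_k}v$. By the preceding bounds, the right-hand sides of (4.5) add up to at most $C\varepsilon+o(1)$.

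*Step 4: arrival.* Let $y$ solve $\dot y=H(y)+\hat\sigma(t)v$ with $y(t_{n_{k_1}})=q$. By (F1) and (F2), the quantity $|Q_{n_k}-y(t_{n_k})|_*$ grows over a window by at most the right-hand side of (4.5). Hence
$$|Q_{n_{k_2}}-y(t_{n_{k_2}})|_*\le\rho_{k_1}+C\varepsilon+o(1).$$
Lemma 5.2 gives $\|y(t^*)-q'\|\le CN^{-1/2}$. By (F1), this distance grows by at most $(T+1)N^{-1/2}\|v\|$ between $t^*$ and $t_{n_{k_2}}$. Thus $|Q_{n_{k_2}}-q'|_*\le C\varepsilon+o(1)$.

For every $x$, Assumption 2.1 implies
$$\|x-q'\|\le(1+L_f/u)\,|x-q'|_*+|f(x)-r_*|/u.$$
Since $f(Q_n)\to r_*$, this proves (5.3). ∎

## 6. Prescribing the Limit Set (Proof of Theorem 3.3)

### 6.1 The Problem

The states are $0,\dots,d$. For each state $a$ there is a one-step option $\mathrm{go}_a$, which moves to $a$. It earns $1$ if the current state is $a$, and $0$ otherwise. One further option, $\mathrm{idle}$, remains in the current state, earns nothing, and terminates with probability $1/2$ after each step. The problem is communicating and $r_*=1$.

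Take $f(q)=q(0,\mathrm{idle})$. With the convention $y_0=0$, put
$$D=\{y\in\mathbb R^d:|y_a-y_{a'}|\le1\text{ for }0\le a,a'\le d\}.$$
Solving the optimality equation gives $\mathcal Q_\infty=\{q_y:y\in D\}$, where
$$q_y(s,\mathrm{go}_a)=3+y_a-\mathbb 1\{s\ne a\},\qquad q_y(s,\mathrm{idle})=1+y_s.$$
This proves part (i). We identify $K$ with the corresponding subset of $D$.

Start from $Q_1=q_0$ and $L_1=l$. In this section, let $N_k=2^{k^2}$. Put $\beta_{N_k-1}=1/k$ for $k\ge1$, and $\beta_m=0$ for all other $m$. These step sizes are admissible.

Every set $Y_n$ will be a union of the *groups*
$$\mathcal I_a=\{(s,\mathrm{go}_a):s\in\mathcal S\}\cup\{(a,\mathrm{idle})\},\qquad0\le a\le d.$$
For the current iterate $Q$, write
$$v_a=Q(a,\mathrm{go}_a),\qquad g_a=v_a-Q(a,\mathrm{idle}),\qquad y_a=v_a-v_0,\qquad\varphi=f(Q)-1.$$
We will maintain the conditions
$$Q(s,\mathrm{go}_a)=v_a-1\ \ (s\ne a),\qquad g_a\ge1,\qquad y\in D.\tag{6.1}$$
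They imply $\max_oQ(a,o)=v_a$. By (2.1), the $m$th update of group $a$ then adds $-\varphi/m$ to every $Q(s,\mathrm{go}_a)$. It also replaces $g_a$ by $g_a+(1-g_a/L)/m$, where $L\ge1$ is the current duration estimate of $(a,\mathrm{idle})$. This is a convex combination of $g_a$ and $L$. Thus (6.1) persists as long as the schedule keeps $y$ in $D$.

### 6.2 The Effect of Reordering Updates

Under (6.1), group $0$ evolves independently of the other groups. Let $\varphi_m$ and $g_{0,m}$ be the values of $\varphi$ and $g_0$ just before its $m$th update. For $N_k\le m<N_{k+1}$ with $k\ge1$, that update uses the duration estimate
$$\lambda_k=\frac1k\sum_{j=1}^k\tau_{N_j-1}(0,\mathrm{idle}).$$
With $\psi_m=g_{0,m}/\lambda_k-1$, we have
$$
g_{0,m+1}-\lambda_k=\Big(1-\frac1{m\lambda_k}\Big)(g_{0,m}-\lambda_k),\qquad
\varphi_{m+1}=\varphi_m+\frac{\psi_m-\varphi_m}m.\tag{6.2}
$$

By default, the schedule updates all groups simultaneously. Their counts are then equal, and $y$ does not change.

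For $k\ge2$, let $\epsilon_k=(\log(k+1))^{-1/2}$ and $J_k=\lfloor\epsilon_kN_k\rfloor$. The updates numbered $N_k\le m<N_k+J_k$ form *block* $k$. To *reorder* this block, label each group early, neutral, or late, with group $0$ neutral. First all early groups perform their $J_k$ updates together, then all neutral groups, and then all late groups. At the end of the block, the counts are equal again.

An early group sees the constant value $\varphi_{N_k}$ throughout its updates, and a late group sees $\varphi_{N_k+J_k}$. The block therefore changes $y_a$ by $s_k^+$, $0$, or $-s_k^-$, according as $a$ is early, neutral, or late, where
$$
s_k^+=\sum_{m=N_k}^{N_k+J_k-1}\frac{\varphi_m-\varphi_{N_k}}m,\qquad
s_k^-=\sum_{m=N_k}^{N_k+J_k-1}\frac{\varphi_{N_k+J_k}-\varphi_m}m.
$$
Throughout the block, $y$ stays within
$$R_k=2\epsilon_k\max_{N_k\le m\le N_k+J_k}|\varphi_m|$$
of its starting value. By (6.2), the numbers $s_k^\pm$ and $R_k$ are determined by data observed before the block begins.

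Call block $k$ *$\theta$-usable* if $R_k\le\theta$ and both $s_k^+$ and $s_k^-$ are at least $\epsilon_k^2/(8k)$.

**Lemma 6.1.** *Almost surely, for every $\theta>0$, the sum of $\epsilon_k^2/k$ over the $\theta$-usable blocks is infinite.*

**Proof.** Almost surely, $\lambda_k\to2$. Both recursions in (6.2) take convex combinations, so $g_{0,m}$, $\psi_m$, and $\varphi_m$ are bounded. In particular, $R_k\to0$.

Once $\lambda_k\le3$, the first recursion gives $|g_{0,m}-\lambda_k|\le C(N_k/m)^{1/3}$ for $N_k\le m\le N_{k+1}$. The second can be written as $m\varphi_{m+1}=(m-1)\varphi_m+\psi_m$, and summing it gives the same bound for $|\varphi_m|$. Applying these bounds with $k-1$ in place of $k$, we get
$$|g_{0,N_k}-\lambda_{k-1}|+|\varphi_{N_k}|=O(2^{-2k/3}).$$

Call $k$ *good* if $\tau_{N_k-1}(0,\mathrm{idle})=1$. For good $k$, we have $\lambda_{k-1}-\lambda_k=(\lambda_{k-1}-1)/k$, and hence $\psi_{N_k}=(1+o(1))/(2k)$. Since $J_k/N_k\to0$, equations (6.2) give, uniformly on the block,
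$$\psi_m=\frac{1+o(1)}{2k},\qquad\varphi_m=o(1/k),\qquad\varphi_{m+1}-\varphi_m=\frac{1+o(1)}{2kN_k}.$$
It follows that $s_k^\pm=(1+o(1))\,\epsilon_k^2/(4k)$. Thus, for each $\theta$, all sufficiently large good $k$ are $\theta$-usable.

Indices are good independently, each with probability $1/2$. The sequence $\epsilon_k^2/k$ is square summable but not summable. Its sum over the good indices is therefore a.s. infinite. ∎

### 6.3 The Schedule

**Lemma 6.2.** *There are points $z_j\in D$, with $z_1=0$ and limit set $K$, and positive numbers $\theta_j\to0$, such that*
$$\theta_j\le2\theta_{j+1},\qquad\|z_{j+1}-z_j\|\le\theta_j,\qquad\{y:\|y-z_j\|\le5\theta_j\}\subset D.$$

**Proof.** Fix $z\in K$ and put $c_p=1-1/p$ for $p\ge1$. Let $X_p$ be the union of $c_pK$ and the segment from $c_pz$ to $c_{p+1}z$. This set is compact, connected, and contained in $c_{p+1}D$. Hence $D$ contains its closed $1/(2p+2)$-neighborhood.

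Let $\theta^{(p)}=1/(10p+10)$. By compactness and connectedness, there is a finite sequence in $X_p$ from $c_pz$ to $c_{p+1}z$ that has steps of size at most $\theta^{(p)}$ and passes within $\theta^{(p)}$ of every point of $X_p$. Assign the tolerance $\theta^{(p)}$ to its members, and concatenate these sequences. Since $X_p\to K$ in the Hausdorff metric, the limit set of the resulting sequence is $K$. ∎

**Proof of Theorem 3.3(ii).** The schedule proceeds in stages $j=1,2,\dots$. Stage $j$ begins by letting one block pass without reordering. Then, while $\|y-z_j\|>\theta_j$, it reorders each $\theta_j$-usable block. Group $a\ge1$ is labeled early if $y_a<z_j(a)-\theta_j$, late if $y_a>z_j(a)+\theta_j$, and neutral otherwise. The stage ends once $\|y-z_j\|\le\theta_j$ at the end of a block. All these decisions depend only on past data.

In a reordered block $k$, each nonneutral coordinate moves toward its target by an amount between $\epsilon_k^2/(8k)$ and $\theta_j$. It therefore does not end the block beyond its target. Neutral coordinates do not change. By Lemma 6.1, almost surely every stage ends.

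Stage $1$ starts at $y=z_1$, and stage $j\ge2$ starts with $\|y-z_j\|\le2\theta_{j-1}\le4\theta_j$. This distance does not increase from the end of one block to the end of the next. Within a reordered block, $y$ moves by at most $\theta_j$. Hence
$$\|y-z_j\|\le5\theta_j\quad\text{at every iteration of stage }j.$$
By Lemma 6.2 and induction, $y$ remains in $D$ and (6.1) always holds. Since $\theta_j\to0$, the limit set of $y$ is that of $\{z_j\}$, namely $K$.

It remains to check that the schedule is admissible. Up to the start of block $k+1$, each pair has been omitted from at most $2\sum_{k'\le k}J_{k'}=o(N_k)$ iterations. Also, $n\ge N_k$ once block $k$ has begun. Thus $\nu_n(i)/n\to1$ for all $i$. Since $\alpha_n=1/n$, both sums in (2.2) equal $\log(N(n,x)/n)+o(1)=x+o(1)$. Assumption 2.3 follows.

Theorem 2.1 now gives $\Omega\subset\mathcal Q_\infty$. A point of $\mathcal Q_\infty$ is determined by its coordinates $y$, so $\Omega=K$. ∎

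## 7. Conclusions and Discussion

For the inter-option algorithm, convergence to a compact connected set of solutions is the best conclusion available under the assumptions of WYS. The limit set can be the whole solution set in every problem with random durations and a nonzero optimal reward rate. In suitable problems it can be any prescribed continuum. For nonincreasing duration step sizes, convergence of the series $\sum_n\alpha_ne^{-B_n}$ is the exact condition under which a floor guarantees a single limit.

These results are asymptotic. The step sizes in Theorem 3.1 have very long slow phases, and the schedule in Theorem 3.3 is designed with knowledge of the problem. Neither construction affects the eventual optimality of greedy policies proved by WYS. They do show that the value estimates need not settle. In the setting of Theorem 3.1, moreover, any policy that is uniquely greedy for some solution is selected infinitely often.

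Two questions remain open. One is whether arbitrary continua can be prescribed in every problem covered by Theorem 3.1. The other is to characterize convergence for an individual sequence $\{\beta_n\}$ at or below the critical scale, since our criterion concerns all nonincreasing sequences above a given floor.
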